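# Entropy and Margin Bounds for Restricted Convex Hulls

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies convex ensembles whose members come from a large base family but themselves form a small set. For every prescribed bound on the covering numbers of the members, it determines up to constant factors the worst-case metric entropy of the resulting *restricted convex hull*. This settles a problem posed by Koltchinskii in 2003. The analysis rests on the effective dimension of the kernel that an ensemble defines. It also gives two data-dependent margin bounds, one in terms of the $k$-means cost of the members and one in terms of the spectrum of the ensemble's kernel matrix. Lower bounds show that, up to logarithmic factors, the first is tight in all its parameters and the second in the sample size, margin and effective dimension, wherever they improve on the classical margin bound.

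## 1 Introduction

Boosting and bagging return a convex combination $f=\sum_j\mu_jh_j$ of functions from a base family $H$. So does, after rescaling, a two-layer neural network. We call the functions $h_j$ the *voters* of the ensemble.

The size of the set of all such combinations is well understood. Suppose that $H$ lies in the unit ball of a Hilbert space and that its covering numbers satisfy $\mathcal N(H,r)\le Ar^{-V}$. Then [2, 5, 22]

$$\log\mathcal N(\operatorname{conv}(H),\epsilon)\le C_{A,V}\,\epsilon^{-2V/(2+V)},\qquad 0<\epsilon\le1. \tag{1}$$

The voters of a particular ensemble may be far more tightly clustered than $H$. Call a non-increasing function $N\colon(0,1]\to[1,\infty)$ a *profile*, and define the restricted convex hull

$$\operatorname{conv}_N(H)=\bigcup\big\{\operatorname{conv}(G)\colon G\subseteq H,\ \mathcal N(G,r)\le N(r)\text{ for all }r\in(0,1]\big\}.$$

Since the set $G$ is chosen from the data, a learning guarantee must cover this whole union, and (1) cannot simply be applied to $G$. We thus consider the following question: ($\mathcal Q$) what is the entropy of a restricted convex hull, and how well do its elements generalize? The entropy question was posed as an open problem at COLT 2003 [13]. We follow the formulation of Koltchinskii and Panchenko [15].

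**Relationship with standard margin bounds** An ensemble with margin $\rho$ on all $m$ training points has error $\widetilde O(V/(m\rho^2))$, by the sampling argument of Schapire et al. [20]. Recent work has sharpened the logarithmic factors and proved lower bounds [10, 12, 16]. These results do not use the geometry of the voters. The bound (1) leads to the different rate $m^{-1}(m/\rho^2)^{V/(2+2V)}$ [14], whose exponent is that of the entire base family.

**Previous work on restricted convex hulls** Koltchinskii and Panchenko [15] proved margin bounds that adapt to the clustering of the voters. Their entropy estimate is of order $N(\epsilon)\log(1/\epsilon)$. For $N(r)=r^{-\alpha}$ its exponent is $\alpha$, against $2\alpha/(2+\alpha)$ for a fixed set of voters, and the associated entropy integral diverges once $\alpha\ge2$. We know of no sharper published estimate. They also gave a bound for $k$ clusters, in which $k$ multiplies the margin-dependent term.

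More is known for a fixed set of voters. Makovoz [17] obtained sparse approximations from covering numbers by stratified sampling, and Bach [1] obtained them from the effective dimension. Bousquet et al. [4] bounded the complexity of a fixed hull by separating coarse and fine scales, as we also do. Spectral quantities have been used to regularize learned kernels [7] and to derive compression bounds for networks [21].

**Our contribution** Define

$$D_N(\epsilon)=\inf_{0<r\le1}\Big\{N(r)+\frac{r^2}{\epsilon^2}\Big\}.$$

We show that, for every profile, the worst-case entropy of $\operatorname{conv}_N(H)$ is of order

$$D\log\frac{eD_*}{D},\qquad\text{where } D_*=\epsilon^{-2V/(2+V)},\quad D=\min\{D_N(\epsilon),D_*\}.$$

For $N(r)=r^{-\alpha}$ with $\alpha<V$, this is $\epsilon^{-2\alpha/(2+\alpha)}\log(1/\epsilon)$. The freedom to choose the voters therefore costs exactly one logarithmic factor. We also find the exact order for nonparametric base families.

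We then prove a margin bound in which the number of clusters enters additively. It replaces $V$ in the exponent of [14] by the covering exponent of the voters actually used. A second bound depends only on the kernel matrix of the ensemble. Its proof shows that the empirical effective dimension controls the population one for all ensembles simultaneously.

Section 2 introduces the notation, and Section 3 contains the entropy analysis. Section 4 proves the margin bounds, and Section 5 examines their tightness.

## 2 Learning Scenario

Let $H$ be a totally bounded subset of the unit ball of a real Hilbert space. Covering numbers refer to closed balls with arbitrary centers, and we write $M(r)=\mathcal N(H,r)$. The letters $C$ and $c$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

An *ensemble* $\mu$ consists of finitely many voters $h_1,\dots,h_p\in H$ with positive weights $\mu_j$ summing to one. Signed combinations are covered by passing to $H\cup(-H)$ and the profile $2N$. We set

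$$f_\mu=\sum_j\mu_jh_j,\qquad \Sigma_\mu=\sum_j\mu_j\,h_j\otimes h_j.$$

For a positive semidefinite operator $A$ of finite rank and $\lambda>0$, the *effective dimension* is $d(A,\lambda)=\operatorname{Tr}[A(A+\lambda)^{-1}]$. We write $d(\mu,\lambda)=d(\Sigma_\mu,\lambda)$, also for weights that do not sum to one. The Gram matrix $[\sqrt{\mu_i\mu_j}\langle h_i,h_j\rangle]$ has the same non-zero eigenvalues as $\Sigma_\mu$, hence the same effective dimension.

When the Hilbert space is $L_2(Q)$ we write $d_Q$. In that case $\Sigma_\mu$ is the integral operator of the kernel

$$K_\mu(x,x')=\sum_j\mu_jh_j(x)h_j(x').$$

The function $f_\mu$ has norm at most one in the reproducing kernel Hilbert space of $K_\mu$. This is the rank-one case of the correspondence between convex ensembles and learned kernels [8, 18]. We use it in the form $f_\mu\otimes f_\mu\preceq\Sigma_\mu$, which follows from Jensen's inequality.

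**Lemma 1.** *(a) The map $A\mapsto d(A,\lambda)$ is non-decreasing, concave and subadditive. Moreover, $d(A,\lambda)\le\operatorname{Tr}[A]/\lambda$ and $d(A,\lambda)\le\max\{1,\lambda'/\lambda\}\,d(A,\lambda')$.*

*(b) For every subspace $U$, $\ d(\mu,\lambda)\le\dim U+\lambda^{-1}\sum_j\mu_j\operatorname{dist}(h_j,U)^2$.*

*(c) If $\mu'$ is obtained by replacing each $h_j$ with $h_j'$, then $d(\mu',\lambda)\le2d(\mu,\lambda)+2\lambda^{-1}\sum_j\mu_j\|h_j-h_j'\|^2$.*

*Proof.* The function $s\mapsto s/(s+\lambda)$ is operator monotone and operator concave. Subadditivity follows from $(A+B+\lambda)^{-1}\preceq(A+\lambda)^{-1}$ and the same inequality for $B$. The last two claims in (a) hold eigenvalue by eigenvalue.

For (b), split the trace between $U$ and $U^\perp$. Bound $\Sigma_\mu(\Sigma_\mu+\lambda)^{-1}$ by the identity in the first part and by $\Sigma_\mu/\lambda$ in the second. Part (c) follows from (a) and $h'\otimes h'\preceq2h\otimes h+2(h-h')\otimes(h-h')$. □

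## 3 Entropy Analysis

We first show that an ensemble can be pruned to about as many voters as its effective dimension. The proof uses known identities for determinantal sampling [9], which we rederive.

**Proposition 1.** *For every ensemble $\mu$ and every $\lambda>0$, there is a combination $g=\sum_{j\in I}a_jh_j$ of its voters with*

$$|I|\le2\big(d(\mu,\lambda)+1\big),\qquad|a_j|\le3,\qquad\|f_\mu-g\|^2\le2\lambda.$$

*Proof.* Let $e_1,\dots,e_p$ be the standard basis of $\mathbb R^p$, and set $\tilde h_j=(h_j,\sqrt\lambda\,e_j)$. Define $\tilde f$ and $\tilde\Sigma$ from these vectors with the same weights. This adds $\lambda\operatorname{diag}(\mu)$ to the Gram matrix, so $d(\tilde\Sigma,\lambda)\le d(\mu,\lambda)+1$.

Draw $I\subseteq\{1,\dots,p\}$ with probability proportional to

$$w(I)=\det[\langle\tilde h_i,\tilde h_j\rangle]_{i,j\in I}\prod_{j\in I}\frac{\mu_j}{\lambda}.$$

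Expansion in principal minors gives $\sum_Iw(I)t^{|I|}=\det(\mathrm{Id}+t\tilde\Sigma/\lambda)$. Taking the logarithmic derivative at $t=1$ yields $\mathrm E|I|=d(\tilde\Sigma,\lambda)$.

Let $U_I=\operatorname{span}\{\tilde h_j\colon j\in I\}$. Appending $\tilde f$ to the vectors indexed by $I$ multiplies their Gram determinant by $\operatorname{dist}(\tilde f,U_I)^2$. The same expansion therefore gives

$$\det(\mathrm{Id}+\tilde\Sigma/\lambda+\tilde f\otimes\tilde f)=\sum_Iw(I)\big(1+\operatorname{dist}(\tilde f,U_I)^2\big).$$

By the matrix determinant lemma and $\tilde f\otimes\tilde f\preceq\tilde\Sigma$,

$$\mathrm E\big[\operatorname{dist}(\tilde f,U_I)^2\big]=\lambda\langle\tilde f,(\tilde\Sigma+\lambda)^{-1}\tilde f\rangle\le\lambda.$$

Hence some $I$ satisfies $|I|/(d(\mu,\lambda)+1)+\operatorname{dist}(\tilde f,U_I)^2/\lambda\le2$. Write the projection of $\tilde f$ on $U_I$ as $\sum_{j\in I}a_j\tilde h_j$. Then $\|f_\mu-g\|^2+\lambda\|\mu-a\|_2^2\le2\lambda$, and in particular $|a_j|\le1+\sqrt2$. □

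### 3.1 Entropy of ensembles with bounded effective dimension

**Theorem 1.** *Let $D\ge1$, $0<\epsilon\le\eta$ and $1<\theta<4$. Set $r=\epsilon\sqrt D$ and $\mathcal E=\{f_\mu\colon d(\mu,\epsilon^2)\le D\}$. Then, for a constant $C_\theta$ depending only on $\theta$,*

$$\log\mathcal N(\mathcal E,C_\theta\epsilon)\le\log\mathcal N(\operatorname{conv}(H),\eta)+CD\log\frac{3\eta}{\epsilon}+CD\sum_{l\ge0}\theta^{-l}\log\Big(e+\frac{\theta^lM(2^{-l}r)}{D}\Big).$$

*Proof.* Let $r_l=2^{-l}r$, and let $L\ge0$ be the first index with $r_L\le\epsilon$. Choose $2r_l$-nets $H_l\subseteq H$ with $|H_l|\le M(r_l)$. Let $\pi_Lh$ be a nearest point to $h$ in $H_L$. Recursively, let $\pi_{l-1}h$ be a nearest point to $\pi_lh$ in $H_{l-1}$, with a fixed rule for ties. Then $f_\mu$ is within $2\epsilon$ of $f_0+\dots+f_L$, where

$$f_0=\sum_j\mu_j\,\pi_0h_j,\qquad f_l=\sum_j\mu_j(\pi_lh_j-\pi_{l-1}h_j).$$

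We cover each term separately, using $\log\binom{M+k}{k}\le2k\log(e+M/k)$.

For $l\ge1$, the vector $f_l$ lies in the convex hull of a fixed set of at most $M(r_l)$ vectors of norm at most $4r_l$. Let $k_l=\lceil D\theta^{-l}\rceil$. Since $D\theta^{-l}\ge r_l^2/\epsilon^2>1/4$, we have $k_l\le5D\theta^{-l}$. By independent sampling (Maurey's argument), some average of $k_l$ of these vectors is within

$$4r_l/\sqrt{k_l}\le4\epsilon(\sqrt\theta/2)^l$$

of $f_l$. These errors are summable, and there are at most $\binom{M(r_l)+k_l}{k_l}$ such averages. This accounts for the terms $l\ge1$ of the series.

It remains to cover $f_0$. Since $\|h-\pi_0h\|\le4r$, Lemma 1(c) shows that the ensemble with voters $\pi_0h_j$ has effective dimension at most $34D$ at $\lambda=\epsilon^2$. By Proposition 1, $f_0$ is within $\sqrt2\,\epsilon$ of its projection on the span $U$ of at most $n=\lfloor70D\rfloor$ elements of $H_0$. There are at most $\binom{M(r)+n}{n}$ such subspaces, which accounts for the term $l=0$.

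Finally, $f_0\in\operatorname{conv}(H)$. The projection of $\operatorname{conv}(H)$ on $U$ is covered by $\mathcal N(\operatorname{conv}(H),\eta)$ balls of $U$ of radius $\eta$. Each of them is covered by $(3\eta/\epsilon)^n$ balls of radius $\epsilon$. □

### 3.2 Entropy of restricted convex hulls

**Theorem 2.** *Let $N$ be any profile, let $A\ge1$, and set $D=\min\{D_N(\epsilon),D_*\}$, with $D_*$ as specified below.*

*(i) Let $V>0$ and $D_*=\epsilon^{-2V/(2+V)}$. Over all $H$ with $M(r)\le Ar^{-V}$ on $(0,1]$,*

$$\sup_H\ \log\mathcal N(\operatorname{conv}_N(H),\epsilon)\asymp D\log\frac{eD_*}{D}.$$

*(ii) Let $0<\beta<2$ and $D_*=\epsilon^{-2}\log^{-2/\beta}(1/\epsilon)$. Over all $H$ with $\log M(r)\le Ar^{-\beta}$ on $(0,1]$,*

$$\sup_H\ \log\mathcal N(\operatorname{conv}_N(H),\epsilon)\asymp D^{1-\beta/2}\epsilon^{-\beta}.$$

*Both statements hold for $\epsilon\le\epsilon_0$. The threshold $\epsilon_0$ and the implied constants depend only on $A$ and on $V$ or $\beta$. In each case a single set $H$ attains the lower bound for all $N$ and $\epsilon$.*

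*Proof.* Constants in this proof may depend on $A$, $V$ and $\beta$. Multiplying $\epsilon$ by a constant changes $D$ and $D_*$, and thus both right-hand sides, by bounded factors. It therefore suffices to prove each bound at a radius proportional to $\epsilon$. Put $r=\epsilon\sqrt D\le1$. In case (i), $r^{-V}/D=(D_*/D)^{1+V/2}$. In case (ii), $r^{-\beta}\ge\log(1/\epsilon)$, and the claimed order is $Dr^{-\beta}$.

*Upper bounds.* Suppose that the voters of $\mu$ obey the profile $N$. Lemma 1(b), applied to the span of the centers of a cover at radius $u\le1$, gives

$$d(\mu,\epsilon^2)\le\min\{N(u),M(u)\}+u^2/\epsilon^2.$$

Thus $d(\mu,\epsilon^2)\le D_N(\epsilon)$. Taking $u=\epsilon^{2/(2+V)}$ in case (i) and $u=(A/\log(1/\epsilon))^{1/\beta}$ in case (ii) also gives $d(\mu,\epsilon^2)\le CD_*$. We may therefore apply Theorem 1 with $CD$ in place of $D$.

In case (i), take $\theta=2$ and $\eta=D^{-(2+V)/(2V)}$. The first term is $O(D)$ by (1). The second is $O(D\log(eD_*/D))$ because $\eta/\epsilon=(D_*/D)^{(2+V)/(2V)}$. The series is $O(\log(e+r^{-V}/D))=O(\log(eD_*/D))$.

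In case (ii), take $\eta=1$ and $2^\beta<\theta<4$. The first term vanishes, and the other two are $O(Dr^{-\beta})$.

*Lower bounds.* Let $(e_j)$ be orthonormal and let $H=\{a_je_j\colon j\ge1\}$, with $a_j=(j+1)^{-1/V}$ in case (i) and $a_j=\log^{-1/\beta}(j+2)$ in case (ii). Since $M(u)\le1+\#\{j\colon a_j>u\}$, the hypothesis holds with $A=1$.

Let $s=c_0r$ for a small constant $c_0\le1/2$, and let $k=\max\{1,\lfloor D/2\rfloor\}$, so that $D/4\le k\le D$. By the definition of $D_N$, we have $N(s)\ge D-s^2/\epsilon^2\ge D/2$, hence $k\le N(s)$. Any $k$ points of norm at most $s$ therefore obey the profile: one ball covers them at radii $u\ge s$, and $k\le N(u)$ balls cover them at smaller radii.

Let $n$ be the number of indices with $s/2\le a_j\le s$, and form $k$ disjoint groups of $q=\lfloor n/k\rfloor$ such indices. Greedy selection gives at least $q^k/(2^kq^{k/2})=(q/4)^{k/2}$ words in $\{1,\dots,q\}^k$ at mutual Hamming distance at least $k/2$. Each word selects one vector from each group, and the average of these vectors belongs to $\operatorname{conv}_N(H)$. Two such averages are at distance at least $s/(2\sqrt k)\ge c_0\epsilon/2$. Consequently,

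$$\log\mathcal N(\operatorname{conv}_N(H),c_0\epsilon/5)\ge\frac k2\log\frac q4.$$

In case (i), $n\ge cs^{-V}$, so $q/4\ge eD_*/D$ once $c_0$ is small enough. In case (ii), $\log n\ge s^{-\beta}$ and $\log k\le2\log(1/\epsilon)\le2r^{-\beta}$, so $\log(q/4)\ge r^{-\beta}$ once $c_0$ is small enough. □

When the profile imposes no restriction, $D\asymp D_*$. The two formulas then reduce to (1) and to the order $\epsilon^{-2}\log^{1-2/\beta}(1/\epsilon)$ of Carl, Kyrezi and Pajor [6].

For $N(r)=r^{-\alpha}$, part (i) gives $\epsilon^{-2\alpha/(2+\alpha)}\log(1/\epsilon)$ for every $\alpha<V$, and the logarithm disappears at $\alpha=V$. Part (ii) gives $\epsilon^{-2(\alpha+\beta)/(2+\alpha)}$, so with a nonparametric base family the choice of voters costs a polynomial factor.

## 4 Margin Bounds

From now on, $H$ is a suitably measurable family of functions from $\mathcal X$ to $[-1,1]$. We assume that, for some $V\ge1$ and every probability measure $Q$,

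$$\log\mathcal N(H,u,L_2(Q))\le V\log(e/u),\qquad0<u\le1. \tag{2}$$

A family of finite pseudo-dimension satisfies (2) with $V$ proportional to that dimension.

A sample of size $m\ge3$ is drawn i.i.d. from a distribution $P$ on $\mathcal X\times\{-1,+1\}$, and $\widehat P$ is its empirical measure. We use the same symbols for the marginals on $\mathcal X$. Let $R(f)=P[yf(x)\le0]$ and $\widehat R_\rho(f)=\widehat P[yf(x)\le\rho]$. For $\delta\in(0,1)$, put

$$\gamma=\frac{V\log m+\log(1/\delta)}{m}.$$

We use the following consequence of the relative deviation inequality of Pollard and Haussler [11]. Suppose that a family of $[0,1]$-valued functions has a $(1/m)$-cover of size $e^a$ in every $L_1(Q)$. Then, with probability at least $1-\delta$, every member $g$ satisfies

$$Pg\le2\widehat Pg+C\frac{a+\log(4/\delta)}m,$$

together with the same inequality with $P$ and $\widehat P$ exchanged. It provides two events, each of probability at least $1-\delta/3$.

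**(E1)** For all $h,h'\in H$, each of $\|h-h'\|_P^2$ and $\|h-h'\|_{\widehat P}^2$ is at most twice the other plus $C\gamma$.

**(E2)** Let $\phi_\rho(t)=\min\{1,\max\{0,2-3t/\rho\}\}$. For all $n\le m$, all $\rho\in[1/m,1]$ and all $g=\sum_{i=1}^na_ih_i$ with $h_i\in H$ and $|a_i|\le3$,

$$P\phi_\rho(yg)\le2\widehat P\phi_\rho(yg)+Cn\gamma.$$

For (E1), apply the inequality to the functions $(h-h')^2/4$. For (E2), note that $\phi_\rho(t)$ is $3m$-Lipschitz in both $t$ and $\rho$. Approximating $\rho$ and each $a_i$ and $h_i$ within $1/(20m^3)$ thus gives a $(1/m)$-cover with $a\le CnV\log m$. A union bound over $n$ completes the argument.

**Proposition 2.** *Let $Q=(P+\widehat P)/2$. On (E2), for all ensembles $\mu$, all $\rho\in[1/m,1]$ and all $\lambda>0$,*

$$R(f_\mu)\le2\widehat R_\rho(f_\mu)+C\gamma\big(1+d_Q(\mu,\lambda)\big)+\frac{C\lambda}{\rho^2}.$$

*Proof.* Apply Proposition 1 in $L_2(Q)$ to obtain $g$ with $n\le2(1+d_Q(\mu,\lambda))$ terms. If $n>m$ the claim is trivial, since $\gamma\ge1/m$. Otherwise, let $B=\{x\colon|f_\mu(x)-g(x)|>\rho/3\}$. By Markov's inequality, $P(B)+\widehat P(B)\le36\lambda/\rho^2$. Pointwise,

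$$1_{yf_\mu\le0}\le\phi_\rho(yg)+1_B,\qquad\phi_\rho(yg)\le1_{yf_\mu\le\rho}+1_B.$$

Combining these inequalities with (E2) proves the claim. □

If $g$ is instead an average of $C\rho^{-2}\log m$ voters sampled from $\mu$, Hoeffding's inequality and the same argument give the classical bound

$$R(f_\mu)\le2\widehat R_\rho(f_\mu)+C\gamma\rho^{-2}\log m. \tag{3}$$

Proposition 2 involves the unknown distribution $P$. The next two subsections remove this dependence in different ways.

### 4.1 Margin bound based on clusters

The empirical $k$-means cost of the voters is

$$\widehat\sigma_k(\mu)^2=\min_{c_1,\dots,c_k\in L_2(\widehat P)}\ \sum_j\mu_j\min_{l\le k}\|h_j-c_l\|^2_{\widehat P}.$$

Any clustering of the voters gives an upper bound on it.

**Theorem 3.** *With probability at least $1-\delta$, for all ensembles $\mu$, all $\rho\in(0,1]$ and all integers $k\ge1$,*

$$R(f_\mu)\le2\widehat R_\rho(f_\mu)+C\Big(k\gamma+\frac{\gamma+\widehat\sigma_k(\mu)\sqrt\gamma}{\rho}\Big).$$

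*Proof.* The bound is trivial for $\rho<1/m$. Assume (E1) and (E2). In an optimal clustering, replace each center with a voter of its cluster, drawn with probability proportional to its weight. This at most doubles the expected cost. Hence there are at most $k$ voters which, used as centers, have cost at most $2\widehat\sigma_k(\mu)^2$.

By (E1), the same assignment has cost at most $Cs^2$ in $L_2(Q)$, where $s^2=\widehat\sigma_k(\mu)^2+\gamma$. Lemma 1(b) gives $d_Q(\mu,\lambda)\le k+Cs^2/\lambda$. Apply Proposition 2 with $\lambda=\rho s\sqrt\gamma$. □

Suppose that $\gamma\le1$ and that the voters obey the profile $r^{-\alpha}$ in $L_2(\widehat P)$. Taking $r=(\gamma\rho^2)^{1/(2+2\alpha)}$ and $k=\lfloor r^{-\alpha}\rfloor$, so that $\widehat\sigma_k(\mu)\le r$, yields

$$R(f_\mu)\le2\widehat R_\rho(f_\mu)+C\gamma\Big(\frac1{\gamma\rho^2}\Big)^{\frac{\alpha}{2+2\alpha}}+\frac{C\gamma}\rho. \tag{4}$$

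The exponent is the one obtained in [14] for voters fixed in advance, and it holds for every $\alpha>0$. By comparison, the entropy estimate $N(\epsilon)\log(1/\epsilon)$ leads to the larger exponent $\alpha/(2+\alpha)$, and only for $\alpha<2$. Section 5 shows that the term $\gamma/\rho$ is necessary up to logarithmic factors.

### 4.2 Margin bound based on the kernel matrix

Voters can lie near a low-dimensional subspace without forming clusters. This is detected by

$$d_{\widehat P}(\mu,\gamma)=\operatorname{Tr}\big[\mathbf K_\mu(\mathbf K_\mu+m\gamma\mathbf I)^{-1}\big],\qquad\mathbf K_\mu=[K_\mu(x_i,x_j)].$$

For a fixed kernel, the empirical and population effective dimensions are known to be comparable [19]. Here the kernel depends on the sample, so we need a uniform statement. Its proof applies the next lemma twice, once to sampled points and once to sampled voters.

**Lemma 2.** *Let $Z$ be a random vector in a Euclidean space, and let $\Sigma=\mathrm E[Z\otimes Z]$. Suppose that $\langle Z,(\Sigma+\lambda)^{-1}Z\rangle\le\kappa$ almost surely. If $A$ is the average of $n$ independent copies of $Z\otimes Z$, then*

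$$\mathrm E[d(A,\lambda)]\ge\frac{d(\Sigma,\lambda)}{1+\kappa/n}.$$

*Proof.* Let $B=(\Sigma+\lambda)^{-1}$ and $d=d(\Sigma,\lambda)=\mathrm E\operatorname{Tr}[AB]$. The quantity $\operatorname{Tr}[AB]$ is the Frobenius product of $(A+\lambda)^{-1/2}A^{1/2}$ and $(A+\lambda)^{1/2}BA^{1/2}$. By the Cauchy–Schwarz inequality,

$$d^2\le\mathrm E[d(A,\lambda)]\cdot\mathrm E\big[\operatorname{Tr}[(AB)^2]+\lambda\operatorname{Tr}[AB^2]\big].$$

By independence, the second factor is at most

$$\operatorname{Tr}[(\Sigma B)^2]+\lambda\operatorname{Tr}[\Sigma B^2]+\tfrac1n\mathrm E\langle Z,BZ\rangle^2.$$

The first two terms sum to $d$, and the third is at most $\kappa d/n$. □

**Theorem 4.** *Let $\widehat d(\mu)=1+d_{\widehat P}(\mu,\gamma)$. With probability at least $1-\delta$, for all ensembles $\mu$ and all $\rho\in(0,1]$,*

$$d_P(\mu,\gamma)\le C\,\widehat d(\mu)\qquad\text{and}\qquad R(f_\mu)\le2\widehat R_\rho(f_\mu)+C\gamma\Big(\widehat d(\mu)+\frac{\widehat d(\mu)^{1/2}}{\rho}\Big).$$

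*Proof.* We begin with the first inequality. Let $t=\lceil C_0m\gamma\rceil$ for a large constant $C_0$. If $t>m$, then $d_P(\mu,\gamma)\le1/\gamma\le C_0$ and the inequality holds. Otherwise let $b=\lfloor m/t\rfloor$ and $\lambda=1/b$. Then $tb\ge m/2$ and $\lambda\asymp\gamma$. By Lemma 1(a) we may work at level $\lambda$, which we omit from the notation.

Fix a $(2/\sqrt m)$-net $H_0\subseteq H$ in $L_2(P)$ with $\log|H_0|\le CV\log m$. On (E1), moving a voter to its nearest point in $H_0$ displaces it by at most $C\sqrt\lambda$ in both $L_2(P)$ and $L_2(\widehat P)$. By Lemma 1(c), it suffices to treat ensembles over $H_0$.

*Fixed weights.* Fix non-negative weights $\nu$ on $H_0$ of total mass at most $2$, and let $z(x)=(\sqrt{\nu(h)}\,h(x))_{h\in H_0}$. Then $\|z(x)\|^2\le2$, and the Gram matrix of $\nu$ in $L_2(Q')$ is $\mathrm E_{Q'}[zz^\top]$ for any measure $Q'$.

Split the first $tb$ sample points into $t$ batches of size $b$. Let $A_s$ be the sum of $z(x_i)z(x_i)^\top$ over batch $s$, and set

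$$W=\sum_{s=1}^td(A_s/b)=\sum_{s=1}^t\operatorname{Tr}[A_s(A_s+\mathbf I)^{-1}].$$

Lemma 2 with $\kappa=2/\lambda=2b$ gives $\mathrm EW\ge t\,d_P(\nu)/3$. Monotonicity and concavity give $d_{\widehat P}(\nu)\ge W/(2t)$.

Let $W_i$ be the value of $W$ when the term of $x_i$ is deleted from its batch $s$. Write $z=z(x_i)$ and $B=(A_s-zz^\top+\mathbf I)^{-1}\preceq\mathbf I$. The Sherman–Morrison formula gives

$$0\le W-W_i=\frac{z^\top B^2z}{1+z^\top Bz}\le\frac{z^\top Bz}{1+z^\top Bz}=z^\top(A_s+\mathbf I)^{-1}z\le1.$$

Summing over $i$ yields $\sum_i(W-W_i)\le W$. Thus $W$ is self-bounding, and $\Pr[W\le\mathrm EW-u]\le e^{-u^2/(2\mathrm EW)}$ by [3]. In particular, $W\ge\mathrm EW/2-v$ with probability at least $1-e^{-v}$. Taking $v=nt/50$ shows that, with probability at least $1-e^{-nt/50}$,

$$d_{\widehat P}(\nu)\ge\frac{d_P(\nu)}{12}-\frac n{100}. \tag{5}$$

*All sparse weights.* Consider those $\nu$ with at most $n$ non-zero weights, all of them multiples of $m^{-2}$. There are at most $(3m^2|H_0|)^n$ of them. For $C_0$ large, a union bound makes (5) hold for all $n\ge1$ and all such $\nu$, with probability at least $1-\delta/3$.

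If $n\le2m$, rounding arbitrary weights down to this grid removes mass at most $2/m\le2\lambda$. It therefore lowers $d_P$ by at most $2$, and it does not raise $d_{\widehat P}$. So (5), with $1/6$ subtracted on the right, holds for every $\nu$ of mass at most $2$ with at most $n\le2m$ non-zero weights.

*All ensembles.* Let $\mu$ be an ensemble over $H_0$ with $d=d_P(\mu)>0$. Since $d\le1/\lambda=b$, the integer $n=\lceil2d\rceil$ is at most $2m$. Let $\ell_j=\langle h_j,(\Sigma_\mu+\lambda)^{-1}h_j\rangle$ in $L_2(P)$, so that $\sum_j\mu_j\ell_j=d$. Draw $n$ indices independently with probabilities $q_j=\mu_j(1+\ell_j/d)/2$, and give each draw $j$ the weight $\mu_j/(nq_j)\le2/n$. The resulting weights $\nu$ have mass at most $2$ and expectation $\mu$.

Lemma 2, applied to $Z=\sqrt{\mu_j/q_j}\,h_j$ with $\kappa=2d$, gives $\mathrm E[d_P(\nu)]\ge d/2$. By concavity and the previous step,

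$$d_{\widehat P}(\mu)\ge\mathrm E[d_{\widehat P}(\nu)]\ge\frac d{24}-\frac{2d+1}{100}-\frac16\ge\frac d{50}-1.$$

This proves the first inequality.

For the second, we may assume $\rho\ge1/m$. The Gram matrix is linear in the underlying measure, so subadditivity gives $d_Q(\mu,\gamma)\le C\widehat d(\mu)$. By Lemma 1(a), $d_Q(\mu,\lambda')\le C(1+\gamma/\lambda')\,\widehat d(\mu)$ for all $\lambda'>0$. Apply Proposition 2 at level $\lambda'=\gamma\rho\,\widehat d(\mu)^{1/2}$. □

Up to logarithmic factors, Theorem 4 improves on (3) whenever $\widehat d(\mu)\ll\rho^{-2}$. Its dominant term is then the geometric mean of $\gamma\widehat d(\mu)$ and $\gamma/\rho^2$. One might hope for $\gamma\widehat d(\mu)$ alone, as for a linear class fixed in advance. The next section rules this out.

## 5 Lower Bounds

The following result limits any bound that holds uniformly over ensembles of $[-1,1]$-valued voters.

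**Theorem 5.** *Let $m\ge3$ and $0<\rho\le1/8$. There is a distribution $P$ with the following properties.*

*(i) For all integers $1\le v\le m$ and $k\ge1$ and all $\sigma\ge0$, some family $H$ satisfies (2) with $V\le Cv\log m$ and admits, for every sample, an ensemble with $\widehat R_\rho(f_\mu)=0$, $\widehat\sigma_k(\mu)\le\sigma$ and*

$$R(f_\mu)\ge c\min\Big\{1,\ \frac v{m\rho^2},\ \frac{kv}m+\frac v{m\rho}+\frac\sigma\rho\sqrt{\frac vm}\Big\}.$$

*(ii) For every integer $1\le k\le\min\{m,1/(64\rho^2)\}$, some family $H$ satisfies (2) with $V\le C\log m$ and admits, for every sample, an ensemble with $\widehat R_\rho(f_\mu)=0$, $\operatorname{rank}\mathbf K_\mu\le k+1$ and*

$$R(f_\mu)\ge c\min\Big\{1,\ \frac{\sqrt{k/\log m}}{m\rho}\Big\}.$$

*Proof.* Let $T\in[2m,4m)$ be a power of two, and let $P$ be uniform on $T$ points, all labeled $+1$. Our voters have the form $(3\rho-w)/2$ with $|w|\le1$. Let $\bar w$ be the weighted average of the functions $w$ in an ensemble. If $\bar w$ vanishes on the sample, then $\widehat R_\rho(f_\mu)=0$. Every point with $\bar w\ge4\rho$ is misclassified.

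(i) Let $q$ be a power of two and $B$ a positive integer with

$$Bvq\le T,\qquad B\sqrt q\le1/(8\rho). \tag{6}$$

Arrange the domain in rows of length $q$, and let $\chi_1,\dots,\chi_q\in\{-1,1\}^q$ be a Hadamard basis. We allow every $w$ that vanishes outside $v$ rows and has the form $a\chi_l$ on each of them, where $l$ and $a\in[-1,1]$ may depend on the row. This family has a uniform $u$-cover of size at most $(3T^2/u)^v$, so $V\le Cv\log m$.

Select the $Bv$ rows that contain the fewest sample points, counted with multiplicity. Together they contain at most $mBvq/T\le Bvq/2$ sample points. The set $Z$ of their unsampled points thus has size at least $Bvq/2$.

On one selected row, expand $1_Z=\sum_lc_l\chi_l$. Then $\sum_lc_l^2\le1$, so $\sum_l|c_l|\le\sqrt q$. Split each $c_l$ into $\lceil\sqrt q\,|c_l|\rceil$ equal parts. This gives at most $2q$ parts, each at most $1/\sqrt q$ in absolute value. Hence, on this row, $1_Z/(2\sqrt q)$ is the average of $2q$ vectors $a\chi_l$ with $|a|\le1$, after padding with zeros.

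Group the selected rows into $B$ blocks of $v$ rows. For each block and each $j\le2q$, form the function $w$ that uses the $j$-th vector on every row of the block. With uniform weights on these $2qB$ functions, $\bar w=1_Z/(2B\sqrt q)$. By (6),

$$\widehat R_\rho(f_\mu)=0,\qquad R(f_\mu)\ge\frac{Bvq}{8m}.$$

Using the constant $3\rho/2$ as the only center shows that $\widehat\sigma_1(\mu)^2\le vq/m$. Put $q_0=\min\{1/(64\rho^2),T/v\}\ge1$, and consider three choices of parameters.

1. Take $q=1$ and the largest $B$ allowed by (6). All the functions $w$ used vanish on the sample, so $\widehat\sigma_k(\mu)=0$. The error is at least $c\min\{1,v/(m\rho)\}$.
2. If $k\ge2$, take $B=1$ and the largest $q\le\min\{k/2,q_0\}$. There are at most $k$ voters, so $\widehat\sigma_k(\mu)=0$. The error is at least $c\min\{1,v/(m\rho^2),kv/m\}$.
3. If $m\sigma^2\ge v$, take the largest $q\le\min\{m\sigma^2/v,q_0\}$ and the largest $B$ allowed by (6). Then $\widehat\sigma_k(\mu)\le\sigma$. The error is at least $c\min\{1,v/(m\rho^2),(\sigma/\rho)\sqrt{v/m}\}$.

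When the condition of choice 2 or 3 fails, the corresponding term is at most $v/(m\rho)$ and is covered by choice 1. The best of the three choices proves (i).

(ii) Let $\Lambda=3\sqrt{k\log T}$ and $s=k/\Lambda$. If $s<1$, choice 1 above with $v=1$ suffices, since its kernel matrix has rank one. Assume $s\ge1$.

By Hoeffding's inequality and a union bound, there are vectors $u(x)\in\{-1,1\}^k$ with $|\langle u(x),u(x')\rangle|\le\Lambda$ for all $x\ne x'$. For each point $z$, define

$$w_z(x)=s\,1_{x=z}-\langle u(z),u(x)\rangle/\Lambda.$$

Then $w_z(z)=0$ and $|w_z|\le1$. We allow the functions $\pm w_z$ and the coordinate functions $\pm u_i$. There are at most $2T+2k$ of them, so $V\le C\log m$.

Let $n=\min\{m,\lfloor s/(8\rho)\rfloor\}$. Since $s\le\sqrt k/3\le1/(24\rho)$ and $k\le m$, we have $n\ge s^2$. Take a set $Z$ of $n$ unsampled points. Averaging over random signs shows that there are $\xi_z\in\{-1,1\}$ for which $\bar u=\frac1n\sum_{z\in Z}\xi_zu(z)$ satisfies $\|\bar u\|_2^2\le k/n$. After a global change of sign, at least half of the $\xi_z$ equal $+1$.

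Now $\|\bar u\|_1\le k/\sqrt n\le\Lambda$, so $\langle\bar u,u(\cdot)\rangle/\Lambda$ is a convex combination of the functions $\pm u_i$. Thus there is an ensemble with

$$\bar w=\frac1{2n}\sum_{z\in Z}\xi_zw_z+\frac{\langle\bar u,u(\cdot)\rangle}{2\Lambda}=\frac s{2n}\sum_{z\in Z}\xi_z1_{\{z\}}.$$

This function vanishes on the sample and is at least $4\rho$ on at least $n/2$ points, so $R(f_\mu)\ge n/(8m)$. On the sample, every voter used is an affine function of $u(x)$. Hence $\operatorname{rank}\mathbf K_\mu\le k+1$. □

Part (i) shows that the minimum of Theorem 3 and (3) is tight, up to logarithmic factors, in $V$, $m$, $\rho$, $k$ and $\widehat\sigma_k$ simultaneously. Part (ii) separates clustering from low rank. If the voters take only $k$ distinct values as vectors on the sample, the complexity term is $O(\gamma(k+1/\rho))$. If they merely span $k$ dimensions on the sample, it can be of order $\sqrt k/(m\rho)$ up to logarithmic factors, which is much larger when $1\ll k\ll\rho^{-2}$.

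## 6 Conclusion

We determined the worst-case entropy of restricted convex hulls up to constant factors, for every profile and for both polynomially covered and nonparametric base families with entropy exponent below two. The same analysis gave margin bounds that adapt to the clustering and to the spectrum of the voters an algorithm selects. These margin bounds are shown to be tight only up to logarithmic factors. For the spectral bound, our lower bound uses base families with $V=O(\log m)$, and the optimal dependence on larger $V$ remains open.

## References

[1] F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. *JMLR*, 2017.

[2] K. Ball and A. Pajor. The entropy of convex bodies with "few" extreme points. In *Geometry of Banach Spaces*, 1990.

[3] S. Boucheron, G. Lugosi, and P. Massart. A sharp concentration inequality with applications. *Random Structures & Algorithms*, 2000.

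[4] O. Bousquet, V. Koltchinskii, and D. Panchenko. Some local measures of complexity of convex hulls and generalization bounds. In *COLT*, 2002.

[5] B. Carl. Metric entropy of convex hulls in Hilbert spaces. *Bulletin of the London Mathematical Society*, 1997.

[6] B. Carl, I. Kyrezi, and A. Pajor. Metric entropy of convex hulls in Banach spaces. *Journal of the London Mathematical Society*, 1999.

[7] C. Cortes, M. Kloft, and M. Mohri. Learning kernels using local Rademacher complexity. In *NIPS*, 2013.

[8] C. Cortes, M. Mohri, and A. Rostamizadeh. Ensembles of kernel predictors. In *UAI*, 2011.

[9] M. Dereziński, R. Khanna, and M. W. Mahoney. Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method. In *NeurIPS*, 2020.

[10] A. Grønlund, L. Kamma, K. G. Larsen, A. Mathiasen, and J. Nelson. Margin-based generalization lower bounds for boosted classifiers. In *NeurIPS*, 2019.

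[11] D. Haussler. Decision theoretic generalizations of the PAC model for neural net and other learning applications. *Information and Computation*, 1992.

[12] M. M. Høgsgaard and K. G. Larsen. Improved margin generalization bounds for voting classifiers. arXiv:2502.16462, 2025.

[13] V. Koltchinskii. Entropy bounds for restricted convex hulls. In *COLT* (open problems), 2003.

[14] V. Koltchinskii and D. Panchenko. Empirical margin distributions and bounding the generalization error of combined classifiers. *Annals of Statistics*, 2002.

[15] V. Koltchinskii and D. Panchenko. Complexities of convex combinations and bounding the generalization error in classification. *Annals of Statistics*, 2005.

[16] K. G. Larsen and N. Schalburg. Tight margin-based generalization bounds for voting classifiers over finite hypothesis sets. arXiv:2511.20407, 2025.

[17] Y. Makovoz. Random approximants and neural networks. *Journal of Approximation Theory*, 1996.

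[18] C. A. Micchelli and M. Pontil. Learning the kernel function via regularization. *JMLR*, 2005.

[19] A. Rudi, R. Camoriano, and L. Rosasco. Less is more: Nyström computational regularization. In *NIPS*, 2015.

[20] R. E. Schapire, Y. Freund, P. Bartlett, and W. S. Lee. Boosting the margin: a new explanation for the effectiveness of voting methods. *Annals of Statistics*, 1998.

[21] T. Suzuki, H. Abe, and T. Nishimura. Compression based bound for non-compressed network: unified generalization error analysis of large compressible deep neural network. In *ICLR*, 2020.

[22] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
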